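\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\es}{EM}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Charging Proof of the Worst-Case Theorem\\
  for Optimistic Parallelization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  An optimistic scheduler can be modeled as follows: it draws $m$ of the $n$
  nodes of a conflict graph in uniformly random order, and commits each of
  them unless one of its neighbors has already committed. Versaci and Pingali
  extended Tur\'an's theorem to this setting: if the average degree is an
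  integer $d$ and $d+1$ divides $n$ then, for every $m\le n$, a disjoint union
  of cliques of size $d+1$ minimizes the expected number of commits. Their
  proof expresses a lower bound as a sum of products, shows by induction on
  their derivatives that the products are convex, and applies Jensen's
  inequality.

  In this paper we prove the same theorem without these three steps. We charge
  each abort to one entry of an adjacency list, and a single inclusion of
  events shows that later entries cost no more than earlier ones. No
  probability has to be evaluated. The same argument gives the known explicit
  bound on the conflict ratio for every graph whose average degree is at most
  an integer $d<n$, with no divisibility assumption.
\end{abstract}

\vspace{5mm}\noindent{\bf Keywords}: Optimistic parallelization, Conflict
ratio, Random greedy independent set, Tur\'an's theorem, Charging argument.

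\section{Introduction}
\label{sec:intro}

When the dependences among the tasks of a program are discovered only at run
time, a system may start several tasks at once and undo those that collide.
Starting more tasks exposes more parallelism but also wastes more work, so one
would like to know how large the waste can be. Versaci and
Pingali~\cite{VersaciP12} answered this question in a graph model, showing that
a disjoint union of equal cliques is a worst case among all the graphs with its
numbers of nodes and edges. This extension of Tur\'an's theorem~\cite{Turan41}
is the main theorem of their paper, and it provides a safe starting point for
their processor allocation heuristic.

The proof in~\cite{VersaciP12}, which is the only one we are aware of, first
reduces the problem to the degrees of the nodes and then solves it by an
analytic computation. \emph{We keep the reduction and show that the computation
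can be dropped.} Specifically:

\begin{itemize}
\item After recalling the model (Section~\ref{sec:model}), we prove the theorem
  under its original hypotheses, for every number of launched tasks, from
  symmetry, linearity of expectation and one inclusion of events
  (Section~\ref{sec:charging}).
\item We derive from this proof the explicit bounds of~\cite{VersaciP12} on the
  conflict ratio, assuming only that the average degree is at most an integer
  $d$ smaller than the number of nodes (Section~\ref{sec:ratio}).
\end{itemize}

\section{Modeling the Scheduler}
\label{sec:model}

We work in the model of~\cite{VersaciP12}. Tasks are the nodes of a finite
simple graph $G=(V,E)$, and two tasks are adjacent when they conflict. We write
$n=|V|$ and denote by $d_v$ the degree of $v$. Fix an integer $m$ with
$1\le m\le n$. The scheduler draws a uniformly random permutation $\pi$ of $V$
and launches its first $m$ nodes, which are called \emph{active}. It examines
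them in the order given by $\pi$: an active node \emph{aborts} if one of its
neighbors has already committed, and \emph{commits} otherwise. Throughout,
``$w$ precedes $v$'' means that $w$ comes before $v$ in $\pi$. Note that a node
preceding an active node is itself active.

The committed nodes form the greedy maximal independent set of the subgraph
induced by the active ones. Let $\es_m(G)$ be its expected size. The expected
number of aborts and the \emph{conflict ratio} are, respectively,
\begin{equation}\label{eq:def}
  \bar k_G(m)=\sum_{v\in V}\Pr[v\text{ aborts}]=m-\es_m(G)\enspace,
  \qquad
  \bar r_G(m)=\frac{\bar k_G(m)}{m}\enspace.
\end{equation}

\section{Charging Conflicts}
\label{sec:charging}

In this section we identify a worst case for the scheduler, and then we evaluate
its conflict ratio.

The case $m=n$ is classical. A node that precedes all its neighbors certainly
commits, and this happens with probability $1/(d_v+1)$. Summing over the nodes
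gives the bound of Caro~\cite{Caro79} and Wei~\cite{Wei81}, and the
Cauchy--Schwarz inequality then gives Tur\'an's bound $n/(d+1)$, where $d$ is
the average degree. This use of a random permutation appears in the book of Alon
and Spencer~\cite{AlonS00} and is due to Boppana (see~\cite{BoppanaHR18}).
Versaci and Pingali carried it over to arbitrary $m$ and obtained the following
result.

\begin{theorem}[{\cite[Thm.~2]{VersaciP12}}]\label{thm:main}
  Let $d\ge 0$ be an integer such that $d+1$ divides $n$, and let $K^n_d$ be the
  disjoint union of $n/(d+1)$ cliques of size $d+1$. For every graph $G$ with
  $n$ nodes and average degree $d$, and for every $1\le m\le n$,
  \begin{equation}
    \es_m(G)\ge\es_m(K^n_d)\enspace.
  \end{equation}
\end{theorem}

Our proof uses one observation on random permutations, in which the edges play
no role. For $1\le i\le n-1$ and distinct nodes $v,w_1,\dots,w_i$, consider the
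event
\begin{equation}
  A(v;w_1,\dots,w_i):\quad
  \text{$v$ is active, $w_i$ precedes $v$, and none of $w_1,\dots,w_{i-1}$
    does.}
\end{equation}

\begin{lemma}\label{lem:costs}
  The probability $c_i$ of $A(v;w_1,\dots,w_i)$ is the same for all choices of
  the $i+1$ distinct nodes, and $c_1\ge c_2\ge\dots\ge c_{n-1}$.
\end{lemma}
\begin{proof}
  Renaming the nodes does not change the distribution of $\pi$, which gives the
  first claim. Dropping the condition on $w_1$ gives
  $A(v;w_1,\dots,w_{i+1})\subseteq A(v;w_2,\dots,w_{i+1})$, and so
  $c_{i+1}\le c_i$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
  Let $v$ be a node, and list its neighbors $w_1,\dots,w_{d_v}$ in any order
  fixed before $\pi$ is drawn. If $v$ aborts, then it is active and some
  neighbor precedes it. Splitting the latter event according to the first such
  neighbor on the list, we get
  \begin{equation}\label{eq:node}
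    \Pr[v\text{ aborts}]
    \le\Pr[v\text{ is active and some neighbor precedes it}]
    =c_1+\dots+c_{d_v}\enspace.
  \end{equation}
  In $K^n_d$ this holds with equality, since the earliest active node of a
  clique commits and all its other active nodes abort.

  Now take a table with one row for each node, every row being
  $(c_1,\dots,c_{n-1})$. Selecting the first $d_v$ cells in the row of each node
  $v$ of $G$, we select $\sum_v d_v=nd$ cells. By Lemma~\ref{lem:costs}, no $nd$
  cells have a larger sum than those of the first $d$ columns. Hence
  \begin{equation}\label{eq:table}
    \bar k_G(m)\le\sum_{v\in V}(c_1+\dots+c_{d_v})
    \le n\,(c_1+\dots+c_d)=\bar k_{K^n_d}(m)\enspace,
  \end{equation}
  which by~\eqref{eq:def} is the claim.
\end{proof}

\begin{example}\label{ex:star}
  Let $G$ be a star with five leaves, two of which are joined by an edge. Then
  $n=6$, $d=2$, the degrees are $5,2,2,1,1,1$, and $K^6_2$ consists of two
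  triangles. The middle step of~\eqref{eq:table} reads
  \[
    6c_1+3c_2+(c_3+c_4+c_5)\le 6c_1+6c_2\enspace:
  \]
  the last three cells of the center are traded for the second cells of the
  three nodes of degree one.
\end{example}

\begin{remark}
  The inequality in~\eqref{eq:node} and its tightness on cliques are also the
  starting point of~\cite{VersaciP12}. From there, that proof conditions on the
  position of $v$ to obtain an explicit sum of products, proves by induction on
  $j$ that $\prod_{i=1}^{j}(n-i-x)$ and its first two derivatives have the
  appropriate signs on $[0,n-j]$, and applies Jensen's inequality for each $j$.
  Since degrees can exceed $n-j$, as in Example~\ref{ex:star}, it also needs a
  small further step: each product must be extended by zero to the right of
  $n-j$, and the extension checked to be convex. Lemma~\ref{lem:costs} and the
  table replace all of this, and treat all positions and all degrees at once.
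\end{remark}

\begin{remark}
  In analytic terms, Lemma~\ref{lem:costs} says that the right-hand side
  of~\eqref{eq:node} is concave in the degree; the gain is that this can be seen
  without a formula for it. The device in its proof is a familiar one. Dropping
  the first condition is the standard way to show that first-occurrence
  probabilities in a stationary sequence are non-increasing, as in proofs of
  Kac's recurrence theorem~\cite{Kac47}. Our contribution is only to apply it
  along the adjacency lists.
\end{remark}

\subsection{Evaluation of the Worst-Case Ratio}
\label{sec:ratio}

The proof of Thm.~\ref{thm:main} is complete without the values of the $c_i$. To
obtain a numerical bound it is enough to evaluate the single sum
$c_1+\dots+c_d$. This recovers the bound that \cite[Thm.~3]{VersaciP12} derives
from $K^n_d$, and does not require $d+1$ to divide $n$.

\begin{theorem}\label{thm:ratio}
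  Let $d$ be an integer with $0\le d<n$, and let $G$ have $n$ nodes and average
  degree at most $d$. For every $1\le m\le n$,
  \begin{equation}
    \bar r_G(m)\le 1-\frac{n}{m(d+1)}\,(1-q)\enspace,
    \qquad\text{where}\quad
    q=\frac{\binom{n-d-1}{m}}{\binom{n}{m}}
     =\prod_{i=1}^{m}\frac{n-d-i}{n+1-i}\enspace.
  \end{equation}
\end{theorem}
\begin{proof}
  We now select at most $nd$ cells of the table. As all the cells are
  non-negative, the two inequalities in~\eqref{eq:table} still hold, and
  $\bar k_G(m)\le n(c_1+\dots+c_d)$.

  Let $C=\{v,w_1,\dots,w_d\}$ be any set of $d+1$ nodes. The sum
  $c_1+\dots+c_d$ is the probability that $v$ is active but is not the earliest
  node of $C$. The node $v$ is active with probability $m/n$. The set $C$
  contains an active node with probability $1-q$, and in that case its earliest
  node is active and is equally likely to be any of its members. Therefore
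  \begin{equation}
    c_1+\dots+c_d=\frac{m}{n}-\frac{1-q}{d+1}\enspace,
  \end{equation}
  and it remains to multiply by $n/m$.
\end{proof}

The next bounds are obtained in~\cite[Cors.~2 and~3]{VersaciP12} through
Stirling's approximation. They are in fact valid for all $n$ and $m$.

\begin{corollary}
  Under the hypotheses of Thm.~\ref{thm:ratio}, and with $\alpha=m(d+1)/n$,
  \begin{equation}
    \bar r_G(m)
    \le 1-\frac{1}{\alpha}\left[1-\left(1-\frac{m}{n}\right)^{d+1}\right]
    \le 1-\frac{1-e^{-\alpha}}{\alpha}\enspace.
  \end{equation}
\end{corollary}
\begin{proof}
  It suffices to show that $q\le(1-m/n)^{d+1}\le e^{-\alpha}$. The second
  inequality follows from $1-x\le e^{-x}$. For the first, $q$ is the probability
  that $d+1$ given nodes all fall in the last $n-m$ positions. This is zero if
  $d+1>n-m$. Otherwise it equals $\prod_{i=0}^{d}\bigl(1-\frac{m}{n-i}\bigr)$,
  and every factor lies between $0$ and $1-m/n$.
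\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusions}

Equal cliques are a worst case for an optimistic scheduler for two reasons: in
them every earlier neighbor implies an abort, and their adjacency lists occupy
only the most expensive cells of the table. Stated in this way, the theorem of
Versaci and Pingali needs no calculation.

The argument depends on the uniformity of the permutation, which gives all the
nodes the same costs $c_i$. A scheduler that favors some tasks, for instance to
improve locality, breaks this symmetry. It would be interesting to know for which
such schedulers a charging argument can still identify a worst case.

\end{document}
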